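\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Asymptotic Normality for\\ Semiparametric Spatial Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic normality theorem of Lin, Park, Zahasky and Kang for double machine learning in log-linear spatial point processes. An exact identity splits the estimated profile likelihood into a concave function and a remainder that involves only the nuisance error. Chebyshev's inequality then shows that the estimator is asymptotically equivalent to the profile score, under a subset of the original assumptions. Normality and Poisson efficiency follow. The mixing central limit theorem used in the last step, both here and in the original proof, has moment and window hypotheses that the original statement omits. We show by counterexample that neither can be dropped.
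\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
A common task in spatial statistics is to measure how a few covariates affect the intensity of a point pattern after adjusting for others. When the intensity is parametric, the maximizer of the Poisson likelihood is asymptotically normal for Poisson processes \citep{rc} and for suitably mixing processes \citep{wg}. \citet{lpzk}, henceforth LPZK, let the adjustment be nonparametric. Their estimator combines the profile likelihood of \citet{sw} with the cross-fitting of \citet{dml}, using random thinning to form the folds. Their main result, Theorem 4 in the version of September 2025, is its asymptotic normality for a log-linear intensity and a kernel nuisance estimator, without a Poisson assumption.

The proof in LPZK is the only one we know of. It consists of a separate consistency theorem and a six-step expansion, supported by seven auxiliary lemmas. These cover separation of the expected likelihood, plug-in errors of two orders, and empirical process bounds over classes of nuisance functions. The closest later work that we know of, by \citet{zsx}, treats the same log-linear form for i.i.d.\ counts and does not cover spatial dependence.

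\subsection{Our contributions}
We measure the nuisance function from the least favorable curve \emph{before} differentiating. The target covariate then drops out of the integral in the likelihood (Proposition \ref{prop:identity}). What remains is a concave function, which localizes the estimator, and an explicit remainder, which is small by inspection. The variance of a linear statistic is the only probabilistic estimate needed for the expansion. No separation condition, compactness, uniform law of large numbers or functional derivative is used.

The original statement needs two repairs: the order of two matrices, and the omitted hypotheses of the central limit theorem. Our expansion does not use these hypotheses. It therefore gives normality of the estimator in every case, under the assumptions of LPZK, in which the score is asymptotically normal, and shows that there are no other cases.

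Several ingredients are borrowed. LPZK observed that the derivative of the kernel estimator in the target parameter is nonrandom. Removing a Poisson integral by profiling is classical; see \citet{bc}. Localization by concavity follows \citet{ag} and \citet{hp}. Bounding a bias by a product of two errors, and conditioning on the training folds, are standard in double machine learning \citep{dml}.

Section \ref{sec:model} sets up the model, Section \ref{sec:profile} gives the identity, and Section \ref{sec:dml} recalls the estimator. Section \ref{sec:theory} states the asymptotic results, which are proved in the Supplementary Material.

\section{Log-Linear Semiparametric Spatial Point Processes}\label{sec:model}
Let $X$ be a point process on $\R^2$ with pair correlation function $g$ and intensity $\lambda^*(u)=\lambda(u;\theta^*,\eta^*)$, where
\[
\lambda(u;\theta,\eta)=\exp\{\theta^\top y_u+\eta(z_u)\},\qquad \theta\in\Theta\subset\R^p .
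\]
The covariates $y_u\in\R^p$ and $z_u\in\mathcal Z\subset\R^q$ are nonrandom and bounded. As in the proofs of LPZK, $\eta^*$ is bounded and $\theta^*$ is interior to $\Theta$. We observe $X$ in bounded windows $A_1\subset A_2\subset\cdots$ with area $a=|A_n|\to\infty$. The pseudo-log-likelihood is
\[
\ell(\theta,\eta;X)=\sum_{u\in X\cap A_n}\log\lambda(u;\theta,\eta)-\int_{A_n}\lambda(u;\theta,\eta)\dd u .
\]
For a function $f$ on $A_n$, write
\[
\PP f=\frac1a\sum_{u\in X\cap A_n}f(u),\qquad
Pf=\frac1a\int_{A_n}f(u)\lambda^*(u)\dd u,\qquad
\|f\|=\sup_{u\in A_n}|f(u)| .
\]
Functions of $(y,z)$ are regarded as functions of $u$, and dependence on $n$ is usually suppressed. The letters $c,C$ denote positive constants that do not depend on $n$. Note that $P1\le C$.

\section{Profile Likelihood and the Efficiency Lower Bound}\label{sec:profile}
Put $t=\theta-\theta^*$, and let dots denote derivatives in $t$.

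\begin{definition}[Conditional Cumulant Function]
Let $P(\,\cdot\mid z)$ be conditional expectation given $z_u=z$, when $u$ is drawn from $A_n$ with density proportional to $\lambda^*$. Define
\[
\kappa_t(z)=\log P\bigl(e^{t^\top y}\mid z\bigr),\qquad t\in\R^p .
\]
\end{definition}

The function $\kappa_t$ is convex in $t$, and $\kappa_0=0$. Its first three derivatives are cumulants of a tilted law of the bounded vector $y$, so they are bounded uniformly in $n$, $t$ and $z$.

\begin{proposition}[Exact Decomposition]\label{prop:identity}
For every $t$ and every bounded function $\delta$ of $z$,
\begin{equation}\label{eq:identity}
\frac{\ell(\theta^*+t,\eta^*-\kappa_t+\delta;X)-\ell(\theta^*,\eta^*;X)}{a}
=\PP(t^\top y-\kappa_t)+\PP\delta-P(e^\delta-1).
\end{equation}
\end{proposition}
\begin{proof}
The ratio of the two intensities is $e^{t^\top y-\kappa_t+\delta}$. Conditioning on $z$ gives $Pe^{t^\top y-\kappa_t+\delta}=Pe^\delta$.
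\end{proof}

Let $\eta_\theta$ maximize $E\,\ell(\theta,\eta;X)$ over $\eta$, with the values $\eta(z)$ unrestricted as in Section 6 of LPZK. The terms of \eqref{eq:identity} involving $\delta$ have expectation $P(1+\delta-e^\delta)$, which is negative unless $\delta=0$ almost everywhere. Hence
\[
\eta_\theta=\eta^*-\kappa_t,\qquad \nu^*:=\partial_\theta\eta_\theta|_{\theta=\theta^*}=-P(y\mid z).
\]
Set $s=y+\nu^*$, so that $\|s\|\le C$ and $P(s\mid z)=0$. The profile score $U_n$ is the gradient of $\ell(\theta,\eta_\theta;X)$ at $\theta^*$, and the sensitivity matrix $S_n$ is its expected negative Hessian there. Taking $\delta=0$ in \eqref{eq:identity} gives
\[
U_n=a\,\PP s,\qquad S_n=a\,P\ddot\kappa_0=a\,P(ss^\top).
\]
We write $\Sigma_n=\var(U_n)$.

If $X$ is Poisson, a submodel whose nuisance function has $\theta$-derivative $\nu(z)$ at $\theta^*$ has information
\[
aP\{(y+\nu)(y+\nu)^\top\}=S_n+aP\{(\nu-\nu^*)(\nu-\nu^*)^\top\}.
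\]
Thus $S_n^{-1}$ is the largest Cram\'er--Rao bound among submodels. This is the efficiency bound of LPZK for the log-linear model.

\section{Double Machine Learning for Spatial Point Processes}\label{sec:dml}

\subsection{Random thinning and cross-fitting}
Fix $V\ge2$. The estimator of LPZK is built in four steps.

\medskip\noindent\textit{Step 1.} Give the points of $X$ independent uniform labels in $\{1,\dots,V\}$. Let $X_v$ consist of the points labeled $v$, and let $X_v^c=X\setminus X_v$.

\noindent\textit{Step 2.} From $X_v^c$, compute an estimate $\hat\eta^{(v)}_\theta$ of the curve $\theta\mapsto\eta_\theta$.

\noindent\textit{Step 3.} Let $\hat\theta^{(v)}$ maximize $\ell(\theta,\hat\eta^{(v)}_\theta;X_v)$ over $\Theta$.

\noindent\textit{Step 4.} Return $\hat\theta_n=V^{-1}\sum_v\hat\theta^{(v)}$.

\medskip
The likelihood of a thinned process uses the thinned intensity, which is $\lambda/V$ for $X_v$. So \eqref{eq:identity} holds for $X_v$ with $a/V$ in the denominator and with $\PP$ replaced by
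\[
\PP_vf=\frac Va\sum_{u\in X_v\cap A_n}f(u).
\]
Note that $V^{-1}\sum_v\PP_v=\PP$.

\subsection{Kernel-based estimator of the nuisance parameter}
Let $K_h$ be a kernel, possibly signed, with nonrandom bandwidth $h=h_n$. Put
\[
F(z)=\sum_{u\in X_v^c\cap A_n}K_h(z_u-z),\qquad
G_\theta(z)=\frac{V-1}{V}\int_{A_n}K_h(z_u-z)e^{\theta^\top y_u}\dd u .
\]
The kernel estimator maximizes the kernel-weighted likelihood over $\gamma=\eta(z)\in\R$. Up to terms free of $\gamma$, this objective is $\gamma F(z)-e^\gamma G_\theta(z)$. It has a unique maximizer exactly when $F(z)$ and $G_\theta(z)$ are positive, and then
\begin{equation}\label{eq:kernel}
\hat\eta^{(v)}_\theta(z)=\log F(z)-\log G_\theta(z).
\end{equation}
The first term is free of $\theta$, and the second is nonrandom.

\section{Asymptotic Framework}\label{sec:theory}

\subsection{Assumptions}
Denote the nuisance error in fold $v$ by $\delta_t=\hat\eta^{(v)}_{\theta^*+t}-\eta_{\theta^*+t}$, for $t\in T=\Theta-\theta^*$. Conditions (A4) and (B1)--(B3) below keep their labels from LPZK. Conditions (N1) and (N2) are their Assumptions 2 and 4. Their conditions (A1)--(A3) are not needed.

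\begin{assumption}[Conditions for the expansion]\label{as:lin}\hfill
\begin{itemize}
\item[(A4)] $\sup_u\int_{\R^2}|g(u,w)-1|\dd w<\infty$.
\item[(B1)] $\liminf_n\lambda_{\min}(S_n/a)>0$.
\item[(N1)] In each fold, $\sup_{t\in T}(\|\delta_t\|+\|\dot\delta_t\|+\|\ddot\delta_t\|)=o_p(1)$.
\item[(N2)] In each fold, $\|\delta_0\|+\|\dot\delta_0\|=o_p(a^{-1/4})$.
\end{itemize}
\end{assumption}

LPZK write (A4) at $u=0$ and apply it at every $u$; the two forms agree for translation-invariant $g$. Condition (N1) presupposes that the nuisance estimator is defined with probability tending to one.

Let $C_j$, $j\in\mathbb Z^2$, be the half-open unit lattice squares, and let $\mathcal D_n=\{j:C_j\cap A_n\ne\emptyset\}$. Then $U_n=\sum_{j\in\mathcal D_n}Z_{n,j}$, where $Z_{n,j}$ is the sum of $s$ over $X\cap A_n\cap C_j$. Let $\alpha^X_{2,\infty}(r)$ be the supremum of $|\pr(H\cap H')-\pr(H)\pr(H')|$ over events $H,H'$ determined by $X\cap B$ and $X\cap B'$, where $|B|\le2$ and $B,B'$ are at sup-norm distance at least $r$.

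\begin{assumption}[Conditions for normality of the score]\label{as:clt}\hfill
\begin{itemize}
\item[(B2)] $\liminf_n\lambda_{\min}(\Sigma_n/a)>0$.
\item[(B3)] $\alpha^X_{2,\infty}(r)=O(r^{-2-\epsilon})$ for some $\epsilon>0$.
\item[(B4)] $\sup_{n,j}E|Z_{n,j}-EZ_{n,j}|^{2+\tau}<\infty$ for some $\tau>4/\epsilon$, and $\#\mathcal D_n=O(a)$.
\end{itemize}
\end{assumption}

Condition (B4) holds, for example, for growing squares when the counts in the $C_j$ have bounded moments of order $2+\tau$. It is used in the proof of LPZK but is missing from their statement; see Section \ref{sec:sharp}.

\subsection{Asymptotic normality and efficiency}

\begin{theorem}[Asymptotic Normality of $\hat\theta_n$]\label{thm:main}
Let Assumption \ref{as:lin} hold for the kernel estimator \eqref{eq:kernel}.
\begin{itemize}
\item[(i)] The estimator exists with probability tending to one, $\hat\theta_n-\theta^*=O_p(a^{-1/2})$, and
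\begin{equation}\label{eq:linear}
S_n(\hat\theta_n-\theta^*)=U_n+o_p(a^{1/2}).
\end{equation}
\item[(ii)] Under (B2), the convergence
\begin{equation}\label{eq:normal}
\Sigma_n^{-1/2}S_n(\hat\theta_n-\theta^*)\to_d N(0,I)
\end{equation}
holds if and only if $\Sigma_n^{-1/2}U_n\to_d N(0,I)$.
\item[(iii)] Under Assumption \ref{as:clt}, \eqref{eq:normal} holds.
\end{itemize}
\end{theorem}

\begin{corollary}[Efficiency for Poisson Processes]\label{cor:poisson}
Let $X$ be Poisson, and let $\hat\eta^{(v)}_\theta$ be any estimator computed from $X_v^c$. Under (B1), (N1) and (N2), $S_n^{1/2}(\hat\theta_n-\theta^*)\to_d N(0,I)$.
\end{corollary}

\begin{remark}[Order of the matrices]
LPZK print the normalization as $S_n\Sigma_n^{-1/2}$. The order in \eqref{eq:normal} is the one that corresponds to their asymptotic covariance $S_n^{-1}\Sigma_nS_n^{-1}$. The two agree when the matrices commute.
\end{remark}

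\subsection{The role of condition (B4)}\label{sec:sharp}
LPZK obtain normality of $U_n$ from the theorem of \citet{bw}, as we do. They check its moment hypothesis by asserting that the cell sums are bounded, but these sums have a random number of terms. They also identify its variance hypothesis with (B2), which requires $\#\mathcal D_n=O(a)$. No other argument can close these gaps.

\begin{proposition}[Neither Part of (B4) Can Be Dropped]\label{prop:counter}
There are two examples with $p=1$ and the kernel estimator that satisfy Assumptions 1--4 of LPZK, and in which $\Sigma_n^{-1/2}S_n(\hat\theta_n-\theta^*)\to_d N(0,\sigma^2)$ with $\sigma^2\neq1$.
\begin{itemize}
\item[(a)] In the first, $g\equiv1$, $\#\mathcal D_n=a$ and $\sigma^2=1/4$.
\item[(b)] In the second, every moment of the counts in the $C_j$ is bounded in $j$, and $\sigma^2=4/7$. Here $g$ satisfies (A4) as stated above but is not translation invariant.
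\end{itemize}
\end{proposition}

\section{Discussion}
The proof gives two extensions without further work. First, (N2) enters only through $\|\delta_0\|\,\|\dot\delta_0\|=o_p(a^{-1/2})$, so a fast rate for one factor compensates for a slow rate for the other. Second, the proof of Theorem \ref{thm:main} never uses that $X_v$ and $X_v^c$ are disjoint. It applies equally, with $\PP$ in place of $\PP_v$, when the kernel estimator and the likelihood are both computed from all of $X$. The identity \eqref{eq:identity} relies on the exponential link, and we make no claim about other links.

\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Proof of Main Theorem}

\subsection{Variance of a spatial sum}

\begin{lemma}\label{lem:var}
Under (A4), every nonrandom bounded $f$ satisfies $E|(\PP_v-P)f|^2\le C\|f\|^2/a$.
\end{lemma}
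\begin{proof}
Work coordinatewise. A point survives thinning with probability $1/V$, and a pair with probability $1/V^2$. So $X_v$ has intensity $\lambda^*/V$ and pair correlation function $g$. Therefore $E\,\PP_vf=Pf$ and
\[
\var(\PP_vf)=\frac Va Pf^2+\frac1{a^2}\int_{A_n}\int_{A_n}f(u)f(w)\lambda^*(u)\lambda^*(w)\{g(u,w)-1\}\dd w\dd u .
\]
The claim follows from (A4) and the boundedness of $\lambda^*$.
\end{proof}

\subsection{Proof of asymptotic normality (Theorem \ref{thm:main})}
Fix a fold $v$ and put $J=S_n/a=P\ddot\kappa_0$. By (B1), $J\succeq cI$ for large $n$. Lemma \ref{lem:var} gives
\begin{equation}\label{eq:three}
\PP_v1=O_p(1),\qquad \PP_vs=O_p(a^{-1/2}),\qquad \PP_v\ddot\kappa_0=J+o_p(1),
\end{equation}
and more precisely $\PP_v1\le C$ with probability tending to one. By \eqref{eq:identity}, $\hat t=\hat\theta^{(v)}-\theta^*$ maximizes $M=L+R$ over $T$, where
\[
L(t)=\PP_v(t^\top y-\kappa_t),\qquad R(t)=\PP_v\delta_t-P(e^{\delta_t}-1).
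\]
The function $L$ is concave on $\R^p$, with $L(0)=0$, $\dot L(0)=\PP_vs$ and $\ddot L(t)=-\PP_v\ddot\kappa_t$. Since the third derivatives of $\kappa_t$ are bounded, \eqref{eq:three} gives
\begin{equation}\label{eq:hess}
|\ddot L(t)+J|\le C|t|+o_p(1)\qquad\text{uniformly in }t .
\end{equation}

\textit{Step 1 (The remainder).} The bounds in (N1) allow differentiation under $P$, so
\[
\ddot R(t)=\PP_v\ddot\delta_t-P\{e^{\delta_t}(\ddot\delta_t+\dot\delta_t\dot\delta_t^\top)\}.
\]
Both $\PP_v$ and $P$ have mass $O_p(1)$. Hence (N1) gives
\begin{equation}\label{eq:R}
\sup_{t\in T}\{|R(t)|+|\ddot R(t)|\}=o_p(1).
\end{equation}
Moreover,
\begin{equation}\label{eq:Rdot}
\dot R(0)=(\PP_v-P)\dot\delta_0-P\{(e^{\delta_0}-1)\dot\delta_0\}=o_p(a^{-1/2}).
\end{equation}
Indeed, the second term is $O_p(\|\delta_0\|\,\|\dot\delta_0\|)=o_p(a^{-1/2})$ by (N2). For the first, \eqref{eq:kernel} shows that $\dot\delta_0$ equals the nonrandom function $-\partial_\theta\log G_\theta|_{\theta=\theta^*}-\nu^*$ whenever the estimator is defined. The norm of this function tends to zero by (N1), so Lemma \ref{lem:var} applies.

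\medskip
\textit{Step 2 (Existence and consistency).} Fix any $\rho>0$ so small that $\{|t|\le\rho\}\subset T$ and $C\rho\le c/4$, with $C$ as in \eqref{eq:hess}. The following statements hold with probability tending to one. By \eqref{eq:hess}, $\ddot L\preceq-(c/2)I$ on this ball, so
\[
L(t)\le\rho|\PP_vs|-c\rho^2/4\le-c\rho^2/8\qquad\text{for }|t|=\rho .
\]
Concavity and $L(0)=0$ extend the bound $L(t)\le-c\rho^2/8$ to all $|t|\ge\rho$. By \eqref{eq:R}, $M(t)<M(0)$ for all $t\in T$ with $|t|\ge\rho$. Thus $M$ attains its maximum, and every maximizer lies in the open ball. In particular $\dot M(\hat t)=0$. Since $\rho$ can be arbitrarily small, $\hat t=o_p(1)$.

\medskip
\textit{Step 3 (Linearization).} Apply the mean value inequality to $t\mapsto\dot M(t)+Jt$ between $0$ and $\hat t$. By \eqref{eq:hess} and \eqref{eq:R},
\[
|J\hat t-\dot M(0)|\le\{C|\hat t|+o_p(1)\}\,|\hat t|=o_p(1)\,|\hat t| .
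\]
By \eqref{eq:three} and \eqref{eq:Rdot}, $\dot M(0)=\PP_vs+o_p(a^{-1/2})=O_p(a^{-1/2})$. Since $|J\hat t|\ge c|\hat t|$, we obtain first $\hat t=O_p(a^{-1/2})$ and then
\[
J(\hat\theta^{(v)}-\theta^*)=\PP_vs+o_p(a^{-1/2}).
\]
Averaging over $v$ and multiplying by $a$ proves (i). Under (B2), $|\Sigma_n^{-1/2}|=O(a^{-1/2})$, so the two statistics in (ii) differ by $o_p(1)$. This proves (ii).

\medskip
\textit{Step 4 (The score).} We use the following case of Theorem 1 of \citet{bw}.
\begin{quote}
Let the $A_n$ increase with $|A_n|\to\infty$, and let $X$ satisfy (B3). For $j\in\mathcal D_n$, let $Y_{n,j}\in\R^p$ be a centered function of $X\cap A_n\cap C_j$, and put $\Gamma_n=\var(\sum_jY_{n,j})$. Suppose that $\sup_{n,j}E|Y_{n,j}|^{2+\tau}<\infty$ for some $\tau>4/\epsilon$, and that $\liminf_n\lambda_{\min}(\Gamma_n/\#\mathcal D_n)>0$. Then $\Gamma_n^{-1/2}\sum_jY_{n,j}\to_dN(0,I)$.
\end{quote}
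Take $Y_{n,j}=Z_{n,j}-EZ_{n,j}$. These sum to $U_n$, because $EU_n=aPs=0$. The hypotheses follow from (B2)--(B4), and (ii) then gives (iii). \qed

\subsection{Proof of efficiency (Corollary \ref{cor:poisson})}
Here $g\equiv1$, so (A4) holds. The form \eqref{eq:kernel} was used only for the first term of \eqref{eq:Rdot}. For a Poisson process, $X_v$ and $X_v^c$ are independent. Applying Lemma \ref{lem:var} conditionally on $X_v^c$ gives, for every $x>0$,
\[
\pr\{a^{1/2}|(\PP_v-P)\dot\delta_0|>x\}\le E\min\{1,C\|\dot\delta_0\|^2/x^2\}\to0 .
\]
So \eqref{eq:linear} holds. For $b\in\R^p$, the function $f=b^\top S_n^{-1/2}s$ satisfies $Pf=0$, $aPf^2=|b|^2$ and $\|f\|=O(a^{-1/2})$. The Poisson characteristic functional gives
\[
E\exp(ib^\top S_n^{-1/2}U_n)=\exp\{aP(e^{if}-1)\}=\exp\{-|b|^2/2+O(a^{-1/2})\}.
\]
Hence $S_n^{-1/2}U_n\to_dN(0,I)$. Multiplying \eqref{eq:linear} by $S_n^{-1/2}$ completes the proof. \qed

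\section{Counterexamples (Proposition \ref{prop:counter})}
This section is not needed for the main theorem. That mixing and second moments alone need not give a central limit theorem is known for sequences \citep{he}. Example (a) adapts the cell process of \citet{bs}.

\medskip
\textit{Step 1 (Common design).} Let $B_1,B_2,\dots$ be disjoint bounded sets of unit area, specified below. Take $A_n=B_1\cup\dots\cup B_{2n}$, so that $a=2n$. Choose the covariates so that $(y_u,z_u)$ is uniform on $(-1)^k[0,1]\times[0,1]$ when $u$ is uniform on $B_k$, and set them to zero outside these sets. On $A_n$, $y$ and $z$ are then independent and uniform on $[-1,1]$ and $[0,1]$.

Let $\Theta=[-1,1]$, $\theta^*=0$ and $\eta^*=0$. Then $\lambda^*=1$, $s=y$ and $S_n=a/3$, so (B1) holds. Conditions (A1) and (A3) of LPZK ask for a smooth intensity that is bounded below. They hold for a uniformly bounded nuisance class, the convention used in their proofs. Their separation condition (A2) holds because, for all $\theta$ and $\eta$, we have $|\theta y+\eta(z)|\ge|\theta|/2$ on at least half of $A_n$.

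Use a Gaussian kernel with $h=a^{-1/10}$. Independence of $y$ and $z$ gives $G_\theta=e^{\kappa_\theta}EF$. Thus $\delta_t=\log(F/EF)$ does not depend on $t$. We have $EF\ge ca$ on $[0,1]$. Put $W=F-EF$. Under (A4), Lemma \ref{lem:var} applied to each fold of $X_v^c$ gives
\[
E\sup_{0\le z\le1}|W(z)|\le E|W(0)|+\int_0^1E|W'(z)|\dd z\le Ca^{1/2}h^{-2}.
\]
So $\sup_z|\delta_t(z)|=O_p(a^{-3/10})$, and (N1) and (N2) hold. It remains to construct processes of unit intensity satisfying (A4), (B2) and (B3). By \eqref{eq:linear}, it then suffices to find the limit of $\Sigma_n^{-1/2}U_n$. Below, $m=m_k=4^k$.

\medskip
\textit{Step 2 (Example (a)).} Let the $B_k$ enumerate the lattice squares. Independently for each $k$, place $N_k$ independent uniform points in $B_k$, where
\[
\pr(N_k=0)=\frac1m,\qquad \pr(N_k=1)=1-\frac1{m-1},\qquad \pr(N_k=m)=\frac1{m(m-1)} .
\]
Since $EN_k=EN_k(N_k-1)=1$, we have $\lambda^*=1$, $g\equiv1$ and $\Sigma_n=a/3$. The mixing coefficient vanishes for $r>1$.

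By the Borel--Cantelli lemma, almost surely $N_k=1$ for all large $k$. So $U_n$ differs by $O_p(1)$ from a sum of $a$ independent variables, the $k$th of which is uniform on $(-1)^k[0,1]$. Their means cancel, and each has variance $1/12$. Hence $\Sigma_n^{-1/2}U_n\to_dN(0,1/4)$.

\medskip
\textit{Step 3 (Example (b)).} Take disjoint blocks of lattice squares, the $k$th of size $2^k\times2^k$. Let $B_k$ consist of $m$ small squares of area $1/m$, one in each lattice square of the $k$th block. Independently for each $k$, with probability $m^{-2}$, put one independent uniform point in every small square of $B_k$; call this a burst. The bursts have intensity $1/m$ on $B_k$. Add an independent Poisson process that brings the total intensity to one everywhere.

A lattice square contains at most one burst point, so its count has uniformly bounded moments of every order. The second-order intensity of the $k$th burst is $0$ or $1$. Hence $|g-1|\le1$ on each $B_k\times B_k$ and $g=1$ elsewhere, which gives (A4). Deleting all bursts with $2^k\ge r$ changes $X$ with probability at most $\sum_{2^k\ge r}16^{-k}=O(r^{-4})$. After the deletion, restrictions to sets at distance at least $r$ are independent. So (B3) holds with $\epsilon=2$.

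Given that the $k$th burst occurs, its sum of $y$-values has mean $(-1)^km/2$ and variance at most $m$. Its unconditional variance therefore tends to $1/4$ as $k\to\infty$. The Poisson part of $U_n$ has bounded mean and variance $a/3+O(1)$, and it is asymptotically normal by Lyapunov's theorem. Thus $\Sigma_n/a\to1/3+1/4=7/12$, and (B2) holds. Almost surely only finitely many bursts occur, so $a^{-1/2}U_n\to_dN(0,1/3)$. Hence $\Sigma_n^{-1/2}U_n\to_dN(0,4/7)$. \qed

\end{document}
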